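# Optimality conditions for non-invertible discrete-time control systems on infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a local maximum principle for weakly overtaking optimal processes in finite-dimensional discrete-time problems with $C^1$ data and arbitrary control sets. No rank condition is imposed on the dynamics. The differentiability of the future payoff, which underlies the theorem of Aseev, Krastanov and Veliov, is needed only along an invariant manifold, possibly a single point. Across this manifold a Hölder lower estimate with any fixed exponent suffices, provided that the state derivative of the dynamics and the tangent spaces of the manifold are Hölder continuous. In general the multiplier may be abnormal and the maximum condition uses the limiting normal cone. If the linearized system can be steered to the manifold, the multiplier is normal, unique and explicit; this contains the cited theorem. The result holds for general concave moduli of continuity under a compatibility condition, which we show to be sharp for the existence of multipliers. In particular, discounted problems with bounded Lipschitz reward and Lipschitz dynamics of class $C^{1,\alpha}$ admit nontrivial multipliers for every discount factor. For dynamics of class $C^1$ this is false, even in the autonomous case.

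*Key words.* Discrete-time control, infinite horizon, maximum principle, non-invertible dynamics, transversality conditions.

## 1. Introduction

Infinite-horizon problems in discrete time are basic models of economic dynamics, and they also underlie predictive control. Unlike the flow of a smooth differential equation, the transition map of such a model may have a degenerate derivative. It may also amplify perturbations faster than discounting damps them. The existing optimality conditions, for which the book [6] is a general reference, treat one of these difficulties at a time. Here we allow both.

We study the problem

$$\sum_{k=0}^\infty g(k,x_k,u_k)\to\max,\qquad x_{k+1}=f(k,x_k,u_k),\quad u_k\in U_k,\tag{1.1}$$

with given $x_0$.

One route to necessary conditions goes back to Halkin [9]: truncate the horizon and pass to the limit in the multipliers. In discrete time the limit may be zero. Blot and Chebbi [5] excluded this by assuming that $f_x$ is invertible along the optimal process. Later work uses positivity or surjectivity conditions instead; see Blot [4] and Bachir and Blot [3]. These results need no information on the future payoff, and they give no transversality condition.

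A second route defines the adjoint variable by a Cauchy-type formula, as Aseev and Kryazhimskii [2] did in continuous time. Aseev, Krastanov and Veliov [1, Theorem 2.2] obtained in this way a normal maximum principle for (1.1). Their Assumption A requires a summable bound for the gradients of the future rewards on a full neighborhood of each optimal state. Domínguez Corella and Hernández-Lerma [8] proved a variant for interior controls, assuming uniform convergence of the series of gradients, and also treated feedback strategies. In continuous time, Khlopin [10] obtained a maximum principle with a transversality condition for free-endpoint problems without asymptotic assumptions. The flow is invertible in that setting, and our examples show that in discrete time some additional assumption is unavoidable.

In this paper Assumption A is replaced by a condition with three ingredients:

- invariant manifolds $S_k$ through the optimal states, along which the attainable future payoff has a first-order lower estimate;
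- a modulus $\mu$ bounding the loss caused by leaving $S_k$;
- a modulus of continuity $\omega$ for $f_x$ and for the tangent spaces of $S_k$.

The moduli are concave and must satisfy

$$\liminf_{t\downarrow0}\frac{\mu\big(t\,\omega(t)^j\big)}{t}=0\quad\text{for some integer } j\ge1.\tag{1.2}$$

This holds for $\omega(t)=t^\alpha$ and $\mu(t)=t^\gamma$ with any $\alpha,\gamma\in(0,1]$.

Theorem 2.2 then gives a nontrivial, possibly abnormal, multiplier for which the Cauchy formula holds in the directions tangent to $S_k$. Suppose in addition that the linearized system can be steered to these directions and that the lower limit in (1.2) is a limit. Then all conclusions of [1, Theorem 2.2] hold, with a controlled version of the Cauchy formula. The theorem of [1] is the case where $S_k$ is open. At the other extreme, where $S_k$ is a point, we obtain a discrete version of Halkin's theorem without rank conditions. It complements the results of [3, 4, 5], which need no estimate of the future payoff. Theorem 2.5 shows that (1.2) cannot be weakened for any pair of concave moduli.

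The proof uses the classical link between calmness, exact penalties and multipliers (Clarke [7]; see Yang and Meng [12] for Hölder calmness in nonlinear programming). It also uses the Mittag-Leffler stabilization argument from linear algebra. The new step is that, when there is no abnormal multiplier, the weight of a terminal penalty can be reduced by a factor $\omega(t)$ by moving the penalty to an earlier time. After $j$ such moves the weight is bounded.

Section 2 contains the statements and proofs. Section 3 gives two examples.

## 2. The discrete-time control problem

Let $G\subset\mathbb R^n$ be open, $x_0\in G$, and let $U_k\subset\mathbb R^m$, $k\ge0$, be nonempty. We assume that $f(k,\cdot,\cdot)$ and $g(k,\cdot,\cdot)$ are $C^1$ on $G\times\tilde U_k$, where $\tilde U_k\supset U_k$ is open. An *admissible process from $(k,\xi)$* is a sequence $(x_s,u_s)\in G\times U_s$, $s\ge k$, with $x_k=\xi$ and $x_{s+1}=f(s,x_s,u_s)$. Given a reference process $(x^*,u^*)$ from $(0,x_0)$, put

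$$\Delta_s(x,u)=g(s,x,u)-g(s,x_s^*,u_s^*),\qquad V_k(\xi)=\sup\ \liminf_{T\to\infty}\sum_{s=k}^T\Delta_s(x_s,u_s).$$

The supremum is over all admissible processes from $(k,\xi)$, and $\sup\emptyset=-\infty$.

**Definition 2.1.** The process $(x^*,u^*)$ is *weakly overtaking optimal* if $V_0(x_0)\le0$.

This is equivalent to [1, Definition 2.1]. Let $A_k,B_k,a_k,b_k$ be the values of $f_x,f_u,g_x,g_u$ at $(k,x_k^*,u_k^*)$. Put $\Phi(s,k)=A_{s-1}\cdots A_k$ and $\Phi(k,k)=I$. We write $x_s^{k,\xi}$ for the trajectory from $(k,\xi)$ under the control $u^*$. Gradients and adjoint vectors are rows, and $L^\perp$ is the set of rows that annihilate $L$.

Let $T_U(u)$ be the Bouligand tangent cone and $N_U(u)$ the limiting normal cone. We use the following facts about a closed set $U$, from [11, Chapter 6 and Theorems 8.15, 10.6].

* **(F1)** The map $N_U$ has closed graph. The normal cone to a product is the product of the normal cones.
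* **(F2)** If $\nu v\le0$ for all $\nu\in N_U(u)$, then for every sequence $t_i\downarrow0$ there are $v^i\to v$ with $u+t_iv^i\in U$.
* **(F3)** Let $F$ and $H$ be $C^1$, and let $\rho$ be finite and convex. If $F-\rho\circ H$ has a local maximum on $U$ at $u$, then $F'(u)-\eta H'(u)\in N_U(u)$ for some $\eta\in\partial\rho(H(u))$.

With $\bar U_k$ the closure of $U_k$, put

$$\mathcal N_k=N_{\bar U_k}(u_k^*),\qquad E_k=\{v\in\mathbb R^m:\ \nu v=0\text{ for all }\nu\in\mathcal N_k\}.$$

For an interior control, $\mathcal N_k=\{0\}$ and $E_k=\mathbb R^m$.

A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and the reverse inequality for $0\le c\le1$.

For each $k\ge1$, let $h_k$ be a $C^1$ map from a neighborhood of $x_k^*$ to a Euclidean space, with $h_k(x_k^*)=0$ and $H_k=h_k'(x_k^*)$ surjective. Put

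$$S_k=\{x:\ h_k(x)=0\},\qquad L_k=\ker H_k.$$

The target space may be $\{0\}$, in which case $S_k$ is a neighborhood of $x_k^*$. The choice $h_k(x)=x-x_k^*$ gives $S_k=\{x_k^*\}$.

**Assumption B.** There are moduli $\omega,\mu$ and constants $c_k$ such that (B1)–(B3) hold for every $k\ge1$, and (B4) holds.

* **(B1)** $f(k,\xi,u_k^*)\in S_{k+1}$ for all $\xi\in S_k$ near $x_k^*$, and the series
$$p_kz:=\sum_{s=k}^\infty a_s\Phi(s,k)z$$
converges for $z\in L_k$. We extend $p_k$ linearly to $\mathbb R^n$, by zero on the orthogonal complement of $L_k$.
* **(B2)** As $\xi\to x_k^*$,
$$V_k(\xi)\ge p_k(\xi-x_k^*)-c_k\,\mu(|h_k(\xi)|)-o(|\xi-x_k^*|).$$
* **(B3)** For $(x,u)$ near $(x_k^*,u_k^*)$,
$$\|f_x(k,x,u)-A_k\|+\|h_k'(x)-H_k\|\le c_k\,\omega(|x-x_k^*|+|u-u_k^*|).$$
* **(B4)** The moduli satisfy (1.2).

The constants and neighborhoods may depend on $k$ in any way. From (B1) we get

$$A_kL_k\subset L_{k+1},\qquad p_kz=a_kz+p_{k+1}A_kz\quad(z\in L_k).\tag{2.1}$$

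A *multiplier* is a pair $(\lambda,\{\psi_k\}_{k\ge1})$, not identically zero, with $\lambda\ge0$ and

$$\psi_k=\psi_{k+1}A_k+\lambda a_k,\qquad k\ge1,\tag{2.2}$$

$$\lambda b_k+\psi_{k+1}B_k\in\mathcal N_k,\qquad k\ge0,\tag{2.3}$$

$$\psi_kz=\lambda\sum_{s=k}^\infty a_s\Phi(s,k)z,\qquad z\in L_k,\ k\ge1.\tag{2.4}$$

It is *abnormal* if $\lambda=0$. Given (2.2), relation (2.4) is equivalent to the transversality condition $\lim_{T\to\infty}\psi_T\Phi(T,k)z=0$ for $z\in L_k$.

**Condition C.** For every $k\ge1$ and $z\in\mathbb R^n$ there are $N\ge k$ and $v_s\in E_s$, with $v_s=0$ for $s\ge N$, such that the solution of

$$z_k=z,\qquad z_{s+1}=A_sz_s+B_sv_s\tag{2.5}$$

satisfies $z_N\in L_N$.

**Theorem 2.2.** *Let $(x^*,u^*)$ be weakly overtaking optimal and let Assumption B hold.*

*(i) A multiplier exists.*

*(ii) Suppose also that Condition C holds and that the lower limit in (1.2) is a limit. Then every multiplier has $\lambda>0$, and exactly one has $\lambda=1$. It is given by*

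$$\psi_kz=\sum_{s=k}^\infty(a_sz_s+b_sv_s),\qquad z\in\mathbb R^n,\tag{2.6}$$

*with any $(z_s,v_s)$ as in Condition C. Moreover,*

$$(b_k+\psi_{k+1}B_k)v\le0\quad\text{for all }v\in T_{U_k}(u_k^*),\ k\ge0.\tag{2.7}$$

*Proof.* If an abnormal multiplier exists, (i) holds. In Steps 1–4 we assume that there is none and construct a multiplier with $\lambda=1$.

**Step 1. An estimate for approximate adjoint sequences.** We claim that there is $N_0\ge1$ such that for each $N\ge N_0$ there are $T=T(N)>N$ and $\delta,\kappa>0$ with the following property. Let $(x_s,u_s)\in G\times\bar U_s$ be within $\delta$ of $(x_s^*,u_s^*)$ for $s<N$. Let $r>0$ and $\psi_1,\dots,\psi_T$ satisfy

$$\begin{gathered}|\psi_s-\psi_{s+1}A_s|\le r\quad(1\le s<T),\qquad \operatorname{dist}(\psi_T,L_T^\perp)\le r,\\ \operatorname{dist}\big(\psi_{s+1}f_u(s,x_s,u_s),\,N_{\bar U_s}(u_s)\big)\le r\quad(0\le s<N).\end{gathered}\tag{2.8}$$

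Then $|\psi_s|\le\kappa r$ for $1\le s\le N$.

By (2.1), the subspaces $L_T^\perp\Phi(T,k)$ decrease as $T\ge k$ grows. For large $T$ they therefore equal a fixed subspace $Y_k\subset L_k^\perp$, and $Y_k=Y_{k+1}A_k$. Hence $\dim Y_k$ is nondecreasing, and so it is constant from some $k_0$ on. For $k\ge k_0$, multiplication by $A_k$ maps $Y_{k+1}$ bijectively onto $Y_k$.

Let $\mathcal Y$ be the space of sequences $\zeta_k\in Y_k$, $k\ge1$, with $\zeta_k=\zeta_{k+1}A_k$. For every $N\ge k_0$, the map $\zeta\mapsto\zeta_N$ is an isomorphism of $\mathcal Y$ onto $Y_N$. The sets

$$\mathcal K_N=\{\zeta\in\mathcal Y:\ |\zeta_{k_0}|=1,\ \ \zeta_{s+1}B_s\in\mathcal N_s\text{ for }0\le s<N\}$$

are thus compact and decreasing. A common point would give an abnormal multiplier. So there is $N_0\ge k_0$ with $\mathcal K_N=\emptyset$ for all $N\ge N_0$.

Fix $N\ge N_0$ and choose $T>N$ with $L_T^\perp\Phi(T,N)=Y_N$. Suppose that no $\delta,\kappa$ have the stated property. After rescaling, we obtain a sequence of solutions of (2.8) with $(x_s,u_s)\to(x_s^*,u_s^*)$, $r\to0$ and $\max_{s\le N}|\psi_s|=1$. The first line of (2.8) gives $\psi_N=\psi_T\Phi(T,N)+O(r)$, and hence $\operatorname{dist}(\psi_N,Y_N)=O(r)$. No bound on $\psi_{N+1},\dots,\psi_T$ is needed here.

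A limit point of $(\psi_1,\dots,\psi_N)$ is therefore the initial part of a nonzero $\zeta\in\mathcal Y$. By (F1), a positive multiple of $\zeta$ lies in $\mathcal K_N$. This contradiction proves the claim.

**Step 2. A penalty with large weight.** Let $\mathcal U_N=\prod_{s<N}\bar U_s$. We also write $u^*$ for truncations of the optimal control. For $u=(u_0,\dots,u_{N-1})$ near $u^*$, with trajectory $x_s(u)$, put

$$F_N(u)=\sum_{s<N}\Delta_s(x_s(u),u_s)+p_N(x_N(u)-x_N^*),\qquad d_N(u)=|h_N(x_N(u))|.$$

If all $u_s\in U_s$, then concatenation of processes and optimality give

$$\sum_{s<N}\Delta_s(x_s(u),u_s)+V_N(x_N(u))\le0.$$

By (B2), for every $\varepsilon>0$ and all such $u$ near enough to $u^*$,

$$F_N(u)\le c_N\,\mu(d_N(u))+\varepsilon|u-u^*|.\tag{2.9}$$

By continuity, (2.9) also holds for $u\in\mathcal U_N$ near $u^*$.

Fix any sequence $t_i\downarrow0$ with $\mu(t_i\omega_i^j)=o(t_i)$, where $\omega_i=\omega(t_i)$. We may assume $\omega_i\le1$. For an integer $q\ge0$, consider the following statement.

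> $P(N,q)$: For every $R>0$ there is $C>0$ such that, as $i\to\infty$,
> $$F_N(u)\le C\omega_i^{-q}d_N(u)+o(t_i)$$
> uniformly over $u\in\mathcal U_N$ with $|u-u^*|\le Rt_i$.

Concavity and monotonicity give $\mu(d)\le\mu(\tau)(1+d/\tau)$ for $\tau>0$. Taking $\tau=t_i\omega_i^j$ and using (2.9), we see that $P(N,j)$ holds for every $N$.

**Step 3. Reduction of the weight.** Let $N\ge N_0$, $T=T(N)$ and $q\ge0$. We show that $P(T,q+1)$ implies $P(N,q)$.

Introduce a jump $e\in\mathbb R^n$ at time $N$, so that $x_N=f(N-1,x_{N-1},u_{N-1})+e$. Let $F(u,e)$ and $d(u,e)$ be the expressions $F_T$ and $d_T$ evaluated along this modified trajectory. Let $\ell>0$ be a Lipschitz constant for $F_N$ near $u^*$, and also for $F$ near $(u^*,0)$ in the norm $|u|+|e|$.

Fix $R>0$, and let $C_0$ be the constant in $P(T,q+1)$ for the radius $3R$. For large $i$ put

$$t=t_i,\qquad M=C_0\,\omega_i^{-q-1},\qquad K=C\,\omega_i^{-q},$$

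where $C\ge2\ell$ will be chosen below. Let $\bar u\in\mathcal U_N$ with $|\bar u-u^*|\le Rt$, and extend it by $\bar u_s=u_s^*$ for $N\le s<T$. All estimates below are uniform in $\bar u$.

Since $H_N$ is surjective, the implicit function theorem gives $\bar e$ with

$$y:=x_N(\bar u)+\bar e\in S_N,\qquad|\bar e|\le c\,d_N(\bar u),$$

where $c$ depends only on $h_N$. By (B1), $d(\bar u,\bar e)=0$. The $C^1$ function

$$\Gamma(\xi)=\sum_{s=N}^{T-1}\Delta_s(x_s^{N,\xi},u_s^*)+p_T(x_T^{N,\xi}-x_T^*)$$

vanishes at $x_N^*$. By (2.1), its derivative at $x_N^*$ agrees with $p_N$ on $L_N$. We have $|y-x_N^*|=O(t)$ and $\operatorname{dist}(y-x_N^*,L_N)=o(t)$. Hence $\Gamma(y)=p_N(y-x_N^*)+o(t)$, that is,

$$F(\bar u,\bar e)=F_N(\bar u)+p_N\bar e+o(t).\tag{2.10}$$

To obtain $P(N,q)$ it suffices to prove

$$F_N(\bar u)\le(K+|p_N|)\,|\bar e|+o(t).\tag{2.11}$$

As $F_N(\bar u)\le\ell Rt$, we may assume $K|\bar e|\le\ell Rt$. In particular $|\bar e|\le Rt/2$.

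Let $(\hat u,\hat e)$ maximize

$$\Psi(u,e)=F(u,e)-M\,d(u,e)-K|e|-2\ell|u-\bar u|$$

over $u\in\mathcal U_T$ with $|u-u^*|\le4Rt$ and $|e|\le4Rt$. The inequality $\Psi(\hat u,\hat e)\ge\Psi(\bar u,\bar e)$ and the Lipschitz bound for $F$ give

$$\ell|\hat u-\bar u|+(K-\ell)|\hat e|\le(K+\ell)|\bar e|\le2\ell Rt.$$

Thus $|\hat u-u^*|\le3Rt$ and $|\hat e|\le2Rt$, so the two ball constraints are inactive.

Let $\hat x_s$ be the corresponding modified trajectory. By (F3) and (F1), there is a row $\eta$ with $|\eta|\le1$ such that the vectors

$$\psi_T=p_T-M\eta\,h_T'(\hat x_T),\qquad\psi_s=\psi_{s+1}f_x(s,\hat x_s,\hat u_s)+g_x(s,\hat x_s,\hat u_s)\quad(1\le s<T)$$

satisfy

$$\operatorname{dist}\big(g_u(s,\hat x_s,\hat u_s)+\psi_{s+1}f_u(s,\hat x_s,\hat u_s),\,N_{\bar U_s}(\hat u_s)\big)\le2\ell\quad(0\le s<T).$$

The component of (F3) corresponding to $e$ gives

$$|\psi_N|=K\quad\text{if }\hat e\ne0.\tag{2.12}$$

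Now $|\psi_s|=O(1+M)$, $|\hat x_s-x_s^*|=O(t)$ and $\eta H_T\in L_T^\perp$. By (B3), the inequalities (2.8) hold at $(\hat x_s,\hat u_s)$ with

$$r=c'(1+\omega_iM)\le c'(1+C_0)\,\omega_i^{-q},$$

where $c'$ does not depend on $C$, $i$ or $\bar u$. Choose $C>\max\{2\ell,\ \kappa c'(1+C_0)\}$. For large $i$, Step 1 gives $|\psi_N|<K$, so $\hat e=0$ by (2.12). Therefore

$$F(\bar u,\bar e)-K|\bar e|=\Psi(\bar u,\bar e)\le\Psi(\hat u,0)\le F_T(\hat u)-M\,d_T(\hat u)\le o(t),$$

where the last inequality is $P(T,q+1)$. Together with (2.10) this proves (2.11).

Starting from Step 2 and applying this implication $j$ times, we conclude that

$$P(N,0)\text{ holds for all }N\ge N_0.\tag{2.13}$$

**Step 4. Construction of the multiplier.** Fix $N\ge N_0$. By (2.13) there are $C>0$ and positive $\varepsilon_i\to0$ such that $F_N-Cd_N\le\varepsilon_it_i$ on the set $\{u\in\mathcal U_N:|u-u^*|\le t_i\}$, for large $i$. The function

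$$F_N(u)-Cd_N(u)-2\varepsilon_i|u-u^*|$$

vanishes at $u^*$. Its maximizer on this set thus lies within $t_i/2$ of $u^*$.

Apply (F3) at the maximizer, let $i\to\infty$ along a subsequence, and use (F1). We obtain $\psi_1^N,\dots,\psi_N^N$ that satisfy (2.2) and (2.3) with $\lambda=1$ for $k<N$, and $\psi_N^N-p_N\in L_N^\perp$. By (2.1), $\psi_k^N-p_k\in L_k^\perp$ for all $k\le N$.

Now fix $N_1\ge N_0$ and put $T=T(N_1)$. For every $N\ge T$, the vectors $\psi_1^N,\dots,\psi_T^N$ satisfy (2.8) for the horizon $N_1$, at the reference process, with

$$r=1+|p_T|+\max_{s<T}(|a_s|+|b_s|).$$

This $r$ does not depend on $N$. By Step 1, each sequence $\{\psi_k^N\}_N$ is bounded. A diagonal subsequence converges to a multiplier with $\lambda=1$. This proves (i).

**Step 5. Proof of (ii).** Let $(\lambda,\psi)$ be a multiplier, and let $(z_s,v_s)$ be as in Condition C. Since $v_s\in E_s$, (2.3) gives $(\lambda b_s+\psi_{s+1}B_s)v_s=0$. With (2.2) this yields

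$$\psi_sz_s=\psi_{s+1}z_{s+1}+\lambda(a_sz_s+b_sv_s).$$

Summing over $k\le s<N$ and using (2.4) at time $N$, we get

$$\psi_kz=\lambda\Big(\sum_{s=k}^{N-1}(a_sz_s+b_sv_s)+p_Nz_N\Big)=\lambda\sum_{s=k}^\infty(a_sz_s+b_sv_s).\tag{2.14}$$

So $\lambda=0$ would force $\psi=0$. There is thus no abnormal multiplier, and (2.6) and uniqueness follow.

Let $v\in T_{U_k}(u_k^*)$, and take $t_i\downarrow0$ and $v^i\to v$ with $u_k^*+t_iv^i\in U_k$. Since the lower limit in (1.2) is a limit, (2.13) holds for this sequence $t_i$. Apply Condition C at time $k+1$ to $z_{k+1}=B_kv$. By (2.1) we may enlarge $N$ so that $N\ge N_0$. By (F2) there are $v_s^i\to v_s$ with $u_s^*+t_iv_s^i\in\bar U_s$ for $k<s<N$.

Let $u^i\in\mathcal U_N$ consist of $u_s^*$ for $s<k$, of $u_k^*+t_iv^i$ at time $k$, and of $u_s^*+t_iv_s^i$ for $k<s<N$. Then $x_s(u^i)=x_s^*+t_iz_s+o(t_i)$ for $k<s\le N$. Hence $d_N(u^i)=o(t_i)$, and (2.14) gives

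$$F_N(u^i)=t_i\,(b_k+\psi_{k+1}B_k)v+o(t_i).$$

Now $P(N,0)$ implies (2.7). ∎

We next recover the result of [1]. Its Assumption A states that each $x_k^*$ is the center of a ball $\mathbf B_k\subset G$ from which the trajectories $x^{k,\xi}$ stay in $G$, and that

$$\sum_{s=k}^\infty\ \sup_{\xi\in\mathbf B_k}\Big\|\frac{\partial}{\partial\xi}\,g(s,x_s^{k,\xi},u_s^*)\Big\|<\infty.\tag{2.15}$$

Whenever the series converges, write $W_k(\xi)=\sum_{s\ge k}\Delta_s(x_s^{k,\xi},u_s^*)$. Clearly $V_k\ge W_k$.

**Corollary 2.3** ([1, Theorem 2.2]). *If a weakly overtaking optimal process satisfies Assumption A, then (2.7) holds with $\psi_k=\sum_{s\ge k}a_s\Phi(s,k)$.*

*Proof.* Let $h_k$ map to $\{0\}$, so that $L_k=\mathbb R^n$. By (2.15), $W_k$ can be differentiated termwise, which gives (B1) and (B2). Choose moduli $\omega^{(k)}\le1$ that bound $\|f_x(k,\cdot,\cdot)-A_k\|$ near $(x_k^*,u_k^*)$. Then (B3) holds with $\omega=\sum_k2^{-k}\omega^{(k)}$. For $\mu(t)=t$ and $j=1$, the quotient in (1.2) is $\omega(t)$, which tends to zero. Condition C holds with $N=k$. Apply Theorem 2.2(ii). ∎

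We now show that in discounted problems Assumption B follows from the regularity of the data. With the notation below, the direct estimate of (2.15) requires $\theta\Lambda<1$. No relation between $\theta$ and $\Lambda$ is needed here.

**Corollary 2.4.** *Let $(x^*,u^*)$ be weakly overtaking optimal, let $G$ be convex, and let $f(k,G,u_k^*)\subset G$ for all $k$. Suppose there are $\theta\in(0,1)$, $\Lambda\ge1$, $c>0$ and $\alpha\in(0,1]$ such that, for all $k\ge1$ and $x,y\in G$,*

$$\|f_x(k,x,u_k^*)\|\le\Lambda,\qquad|g(k,x,u_k^*)-g(k,y,u_k^*)|\le c\,\theta^k\min\{1,|x-y|\},$$

*and $f_x(k,\cdot,\cdot)$ is $\alpha$-Hölder near $(x_k^*,u_k^*)$. Then Assumption B holds for $S_k=\{x_k^*\}$, with a limit in (1.2). In particular, (2.2)–(2.3) has a nonzero solution with $\lambda\ge0$.*

*Assumption B also holds, with a limit in (1.2), for any manifolds $S_k$ that are invariant as in (B1), have $\alpha$-Hölder $h_k'$, and satisfy (2.15) with $\xi$ restricted to $S_k$ and the derivatives restricted to its tangent spaces.*

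*Proof.* The first claim is a special case of the second. Choose $\gamma\in(0,1]$ with $\theta\Lambda^\gamma<1$. We have $|x_s^{k,\xi}-x_s^{k,y}|\le\Lambda^{s-k}|\xi-y|$ and $\min\{1,t\}\le t^\gamma$. Hence $W_k$ is well defined on $G$, and

$$|W_k(\xi)-W_k(y)|\le\frac{c\,\theta^k}{1-\theta\Lambda^\gamma}\,|\xi-y|^\gamma.$$

Termwise differentiation in a chart of $S_k$ gives (B1), and also

$$W_k(y)=p_k(y-x_k^*)+o(|y-x_k^*|)\qquad(y\in S_k).$$

For $\xi$ near $x_k^*$ there is $y\in S_k$ with $|\xi-y|=O(|h_k(\xi)|)$. The last two displays therefore give (B2) with $\mu(t)=t^\gamma$. Condition (B3) holds with $\omega(t)=t^\alpha$. The quotient in (1.2) tends to zero as soon as $\gamma(1+j\alpha)>1$. ∎

Together with Theorem 2.2(i), the next result identifies exactly those pairs of moduli for which (B1)–(B3) guarantee a multiplier.

**Theorem 2.5.** *Let the moduli $\omega,\mu$ violate (1.2). Then there is a problem (1.1) with $n=m=1$, $G=\mathbb R$ and $U_k=[-1,1]$, whose payoff converges for every admissible process, with the following property. It has a maximizing process that satisfies (B1)–(B3) with $S_k=\{x_k^*\}$, and for which (2.2)–(2.3) has only the zero solution.*

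*Proof.* Put $\varphi(x)=\int_0^{|x|}\omega(s)\,ds$. Then $\varphi$ is $C^1$, $|\varphi'(x)|=\omega(|x|)$, and $\varphi$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$. Let $\varphi_k$ be its $k$-th iterate on $[0,\infty)$, with $\varphi_0$ the identity. Put $\tau_k(x)=\varphi_{k-1}^{-1}(|x|)$ for $k\ge1$.

Let $\{\chi_k\}_{k\ge1}$ be a smooth partition of unity on $(0,\infty)$ consisting of compactly supported functions, with $\chi_k(0)=0$. Take $x_0=0$ and

$$f(0,x,u)=g(0,x,u)=u,$$

$$f(k,x,u)=\varphi(x),\qquad g(k,x,u)=-2\tau_k(x)\,\chi_k(\tau_k(x))\qquad(k\ge1).$$

For $k\ge1$, the function $g(k,\cdot,\cdot)$ is $C^1$ and vanishes for $x$ near $0$.

Along any process, $\tau_k(x_k)$ is constant for $k\ge1$. The total payoff is thus $u_0-2|u_0|$, and the zero process is optimal. For the same reason, $V_k(\xi)\ge-2\tau_k(\xi)$.

Conditions (B1) and (B3) are clear. To check (B2), note that $\varphi(t)\ge t\omega(t)/2$ by concavity. If $\omega(t)\le1/2$, then

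$$\varphi\big(t\omega(t)^j\big)\ge\tfrac12\,t\,\omega(t)^{2j+1}\ge t\,\omega(t)^{2j+2}.$$

By induction, for each $k$ there is $j\ge1$ with $\varphi_{k-1}(t)\ge t\omega(t)^j$ for small $t$. Since (1.2) fails for this $j$, there is a constant $c$ with $t\le c\,\mu(\varphi_{k-1}(t))$ for small $t$. Hence $\tau_k(\xi)\le c\,\mu(|\xi|)$ near $0$, which gives (B2).

Finally, $A_k=a_k=0$ for $k\ge1$, so (2.2) gives $\psi=0$. At $k=0$, (2.3) reads $\lambda+\psi_1=0$. Thus $\lambda=0$. ∎

## 3. Examples

The first example applies Theorem 2.2 where both Assumption A and the rank conditions fail. It also shows that Hölder continuity cannot be dropped from Corollary 2.4. The second example explains the role of Condition C.

**Example 3.1.** Let $\Sigma=\{4^j:j\ge1\}$, $G=\mathbb R$, $x_0=0$ and $U_k=[-\delta,\delta]$. Let $\varphi$ be a bounded $C^1$ function with bounded derivative and $\varphi(0)=\varphi'(0)=0$. Consider

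$$bu_0-\sum_{k=1}^\infty2^{-k}\sin^2(\pi x_k)\to\max,$$

$$x_1=u_0,\qquad x_{k+1}=\begin{cases}\varphi(x_k),&k\in\Sigma,\\4x_k,&k\notin\Sigma,\ k\ge1.\end{cases}$$

We examine the zero process. For $k\in\Sigma$ we have $A_k=B_k=0$, so the linearized dynamics is neither invertible nor surjective. All $a_k$ vanish, so (2.2) forces $\psi=0$. At $k=0$, (2.3) then becomes

$$\lambda b=0.\tag{3.1}$$

*(a) The smooth case.* Let $\varphi(x)=\sin^2(\pi x)$. If the zero process is optimal, Corollary 2.4 applies, and Condition C holds with $v_s=0$. Hence $\lambda=1$, and (3.1) gives $b=0$. Conversely, the zero process is plainly optimal for $b=0$. So Theorem 2.2 decides its optimality exactly.

Assumption A fails here. Fix $\rho>0$ and put $n_j=3\cdot4^j-1$. The image of $[-\rho,\rho]$ under $\xi\mapsto x_{4^j+1}^{1,\xi}$ is an interval $[0,r_j]$ with $0<r_j\le1$, and

$$r_{j+1}\ge\min\{1,(4^{n_j}r_j)^2\}.$$

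If $r_j<1$ for all $j$, then

$$2^{-j-1}\ln r_{j+1}\ge2^{-j}\ln r_j+2^{-j}n_j\ln4.$$

This is impossible, since $\sum_j2^{-j}n_j=\infty$. Thus $r_j=1$ for all large $j$.

For $s=4^{j+1}$ with $j$ large, $x_s^{1,\xi}$ therefore covers $[0,4^{n_j}]$. The function $\xi\mapsto\sin^2(\pi x_s^{1,\xi})$ then has total variation at least $2\cdot4^{n_j}$ on $[-\rho,\rho]$. The $s$-th term in (2.15) is at least $2^{-s}4^{n_j}/\rho$, which tends to infinity. The uniform convergence required in [8, Assumption 4] fails for the same reason.

*(b) The $C^1$ case.* Let $b=1$ and $\varphi(x)=|x|/\ln(1/|x|)$ for $0<|x|\le1/16$. We show that the zero process is optimal for small $\delta$.

Let $|u_0|=e^{-D}$ with $D$ large, and let $T\le\infty$ be the first time at which $|x_T|\ge1/16$. For $1\le k<T$, the numbers $y_k=\ln(1/|x_k|)$ exceed $1$ and satisfy

$$y_1=D,\qquad y_{k+1}=\begin{cases}y_k+\ln y_k,&k\in\Sigma,\\y_k-\ln4,&k\notin\Sigma.\end{cases}$$

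Suppose $T>D$. At most $\ln D$ elements of $\Sigma$ lie in $[1,D]$. Induction then gives $y_k\le D+\ln D\,\ln(2D)\le2D$ for $k\le D$. Consequently, for large $D$,

$$y_{\lfloor D\rfloor}\le D+\ln D\,\ln(2D)-(D-2-\ln D)\ln4<0,$$

a contradiction. Thus $T\le D$, and $1/16\le|x_T|<1/4$. The payoff is at most $e^{-D}-2^{-D}\sin^2(\pi/16)$, which is negative for large $D$.

So the zero process is optimal for small $\delta$, while (3.1) gives $\lambda=0$. No multiplier exists, although every hypothesis of Corollary 2.4 other than Hölder continuity is satisfied.

*(c) An autonomous version of (b).* Add a state $\tau$ with $\tau_0=3$ and $\tau_{k+1}=\sigma(\tau_k)$. Here $\sigma$ is smooth and compactly supported, and

- $\sigma(3)=3/16$;
- $\sigma(\tau)=2\tau$ on $[0,3/4]$;
- $\sigma$ equals the constant $2^{-n_j}(1+2^{-j-1})$ near each point $1+2^{-j}$, $j\ge1$.

Such a function exists, because these constants decay faster than any power of the spacing $2^{-j}$. Then $\tau_{4^j}=1+2^{-j}$, and $\tau_k\in[0,3/4]$ for all other $k\ge1$.

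Let $\beta_0,\beta_1,\beta_2$ be smooth compactly supported functions that equal $1$ on $\{3\}$, $[0,3/4]$ and $[1,3/2]$ respectively, each vanishing on the other two sets. Let $\vartheta$ be smooth and compactly supported, with $\vartheta(x)=4x$ for $|x|\le1/16$. Consider

$$\sum_{k=0}^\infty2^{-k}\big(\beta_0(\tau_k)u_k-\sin^2(\pi x_k)\big)\to\max,$$

$$x_{k+1}=\beta_0(\tau_k)u_k+\beta_1(\tau_k)\vartheta(x_k)+\beta_2(\tau_k)\varphi(x_k).$$

Up to time $T$, the states $x_k$ and the rewards are the same as in (b). Later rewards are nonpositive. Hence $u\equiv0$ is optimal for small $\delta$. Along this process all $a_k$ vanish, and the $2\times2$ matrix $A_k$ is zero for $k\in\Sigma$. Again $\psi=0$ and $\lambda=0$. This problem is autonomous and discounted, and its data and their first derivatives are bounded on $\mathbb R^2\times[-\delta,\delta]$.

**Example 3.2.** Without Condition C, neither normality nor the Bouligand form of the maximum condition can be asserted. Let $G=\mathbb R$ and $x_0=0$. For $k\ge1$ let

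$$f(k,x,u)=x,\qquad g(k,x,u)=-2|x|^\gamma\chi_k(|x|),\qquad U_k=\{0\},$$

with $\chi_k$ as in the proof of Theorem 2.5. In both cases below the zero process is optimal. It satisfies Assumption B with $S_k=\{0\}$, $\omega(t)=t$ and $\mu(t)=t^\gamma$.

First take $\gamma=1/2$, $U_0=[-1,1]$, $f(0,x,u)=u^2$ and $g(0,x,u)=u$. The payoff is $u_0-2|u_0|$. At $k=0$, (2.3) gives $\lambda=0$, so every multiplier is abnormal.

Next take $\gamma=1$, $U_0=\{(v,w)\in\mathbb R^2:w=|v|\}$, $f(0,x,v,w)=v$ and $g(0,x,v,w)=w$. The payoff is $-|v|$. The inequality

$$(\lambda b_0+\psi_1B_0)\,\upsilon\le0\qquad\text{for all }\upsilon\in T_{U_0}(0)$$

would give $\lambda\pm\psi_1\le0$. Then $\lambda=\psi_1=0$, and $\psi=0$ by (2.2). So the limiting normal cone in (2.3) cannot be replaced by the polar of the Bouligand cone.
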